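# A Logarithmic Law for the Random 0-1 Knapsack Problem with Uniform Weights and Independent Efficiencies, and the Cost of the Divide-and-Conquer Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic integrality gap of the random 0-1 Knapsack Problem of Morales and Martínez, where the weights are uniform and the efficiencies are independent of the weights. For $\mu$ items with weights and efficiencies uniform on $[0,1]$ and capacity $1\le c\le\mu/4$, the expected gap is asymptotic to
$$\frac{3}{\pi^2}\,\frac{\ln^2\mu}{\mu\ln(c\mu)},$$
and the fluctuations are Gaussian. The order is $\ln\mu/\mu$, in contrast with the classical order $\ln^2\mu/\mu$ for independent profits. We also find the loss, measured from the linear relaxation, of the Divide-and-Conquer method on complete trees with exactly solved leaves. For unit capacity, this covers every height $h$ with $4^h=o(\mu)$. In that case a single division loses asymptotically $12/\pi^2>1$ times as much as the full-greedy algorithm, while a sequential method on small subproblems attains the optimal constant.

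## 1 Introduction

In the 0-1 knapsack problem (0-1KP) one chooses, among $\mu$ items with given weights and profits, a most profitable subset whose weight respects a capacity. Most practical methods begin by ordering the items by efficiency, that is, by profit per unit of weight, and solving the linear relaxation. The distance from the relaxed value to the integer optimum is the *integrality gap*. It governs the work left to an exact algorithm, and it is the natural scale on which to judge a heuristic.

The Divide-and-Conquer (D&C) method of Morales and Martínez [14, 15] deals the sorted items alternately to two independent subproblems and then repeats. To evaluate it, they introduced in [15] a random model whose efficiencies are independent of the weights. They computed the expected values of the greedy algorithm and of the relaxation. They regarded the optimum and the full-greedy algorithm as intractable, and so assessed the method through approximations. The purpose of this paper is to compute the missing quantities. The model turns out to obey a different law from the standard random knapsack.

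### 1.1 Literature Review

The standard model has independent uniform weights and *profits*, and a capacity proportional to $\mu$. Lueker [12] bounded its expected gap by $O(\ln^2\mu/\mu)$, and Goldberg and Marchetti-Spaccamela [10] showed that this order is correct. Upper bounds of the same order hold for several constraints and for other distributions [8, 3, 4]. The sorted greedy algorithm is far worse there, with an error of order $\mu^{-1/2}$ [6]. Mastin and Jaillet [13] analyzed lookahead improvements of the unsorted greedy algorithm. These works do not determine the gap when the efficiencies are independent of the weights.

In the standard model, the items that are cheap to exchange typically have weights of order one. Here they are spread evenly over about $\ln\mu$ scales. Subset sums of such scale-invariant random sets, without costs, have been studied for random permutations [16, 9, 5]. From those works we borrow the conditioning on the number of elements at each scale, and the use of one large element to complete a dense set of sums.

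Four other ideas are also borrowed:

- counting cheap exchanges by an exponential moment, as in [3];
- locating an optimum by comparing an entropy with a precision, as in Derrida's random energy model [7];
- the pairwise independence of modular subset sums [11];
- the size-bias identity for Dickman-type sums [1].

### 1.2 Contributions

We work under Hypothesis 1 below: uniform integer weights, and efficiencies with i.i.d. light-tailed increments. This contains the model of [15] and allows capacities up to half of the expected total weight.

Theorem 10 gives the expected integrality gap, with its constant, an error term and a central limit theorem. Corollary 11 transfers the result to continuous uniform data. Theorem 10 also gives the loss of a complete D&C tree of height $h$. It covers all heights with $4^h=o(\mu)$ for the capacity of [15], and heights with $2^h\le\ln\mu$ for larger capacities.

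Corollary 13 compares trees of fixed height with the full-greedy algorithm. In the model of [15], every such tree is asymptotically worse. Theorem 14 shows that, in the same model, solving small subproblems in sequence is asymptotically as good as solving the whole problem.

The constant has the following origin. A solution must fill the knapsack to relative precision $e^{-L}$, where $L=\ln\mu$, and this takes about $e^L$ candidate exchanges. For unit capacity, the logarithm of the partition function of the exchanges, at inverse temperature $\beta$, is about $\pi^2L/(12\beta)$. This suggests the cost
$$\max_{\beta>0}\ \frac1\beta\Big(L-\frac{\pi^2L}{12\beta}\Big)=\frac{3L}{\pi^2}.$$
The difficulty is that the candidates must be numerous enough at every intermediate scale, and at this cost there is no surplus to first order.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\#E$ for the cardinality of $E$, $x^+=\max\{x,0\}$ and $\ln^+x=\ln\max\{x,1\}$. The parameter $L$ is always larger than a suitable constant, and $\lambda=\ln L$. The notation $\tilde O(\cdot)$ hides a fixed power of $\lambda$. An event is **very likely** if its probability is $1-O(L^{-2})$. Implied constants depend at most on the law of the increments defined below.

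### 2.1 The Problem

**Hypothesis 1 (The Random Model).** There are $\mu$ items, and $\delta\ge\mu-1$ is an integer.

a. The capacity is an integer $c\delta$, with $1\le c\le\mu/4$.

b. The weights $W(u)$ are i.i.d. and uniform on $[\delta]$.

c. The increments $T(t)$ are i.i.d., positive and independent of the weights. They have mean $\tau$ and a finite exponential moment. Item $u$ has efficiency $G(u)=\sum_{t=u}^{\mu}T(t)$ and profit $G(u)W(u)$.

The model of [15] is the case $\mu=\delta+1$, $c=1$, with increments uniform on $(0,1)$.

For convenience we define $W(u)$ for all $u\ge1$ and $T(t)$ for all integers $t$, and put $G(u)=0$ for $u>\mu$. The **greedy algorithm** packs items in order and stops at the first that does not fit. This is the **split item** $S$, and the unused capacity is the **slack** $K<\delta$. The **full-greedy algorithm** skips the items that do not fit and continues. We write $Z^{\rm fG}$ for its value, $Z^*$ for the optimum and $Z^{\rm LP}$ for the value of the linear relaxation.

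### 2.2 The Divide-and-Conquer Approach

**Definition 1 (Complete D&C tree).** To divide a problem, compute its greedy solution and its slack $\sigma$. The left child receives the items in odd positions and the right child those in even positions. The capacity of a child is the weight of its items in the greedy solution, plus $\lceil\sigma/2\rceil$ on the left or $\lfloor\sigma/2\rfloor$ on the right. Divide every vertex down to depth $h$, and let $Z_h$ be the sum of the optimal values of the $k=2^h$ leaves.

Thus $Z_0=Z^*$, and the item sets of the leaves are the residue classes modulo $k$. As in Section 4 of [15], the division is always performed: we omit the branching test that [15] uses for its worst case bound.

The **loss** of a feasible solution $x$ of a leaf $V$ is
$$\mathcal L_V(x)=\sum_{\substack{u\in V,\ u<S\\ x(u)=0}}\big(G(u)-G(S)\big)W(u)+\sum_{\substack{u\in V,\ u\ge S\\ x(u)=1}}\big(G(S)-G(u)\big)W(u)+G(S)\cdot(\text{unused capacity of }V).$$

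**Lemma 1.** We have $Z^{\rm LP}-Z_h=\sum_V\min_x\mathcal L_V(x)$. If $x$ contains all the items of $V$ before $S$, then
$$\mathcal L_V(x)=\sum_{t=S}^{\mu}T(t)K_t, \tag{1}$$
where $K_t\le K$ is the capacity of $V$ minus the weight of the chosen items of index at most $t$.

*Proof.* The relaxation has value $\sum_{u<S}(G(u)-G(S))W(u)+G(S)c\delta$, and the capacities of the leaves add up to $c\delta$. Subtracting the profits of the leaves gives the first claim. Expanding $G$ in increments gives (1). Finally, when $S\le\mu$, the capacity of each leaf is the weight of its items before $S$ plus a nonnegative share of $K$. ∎

### 2.3 Results from Probability

Put $f(y)=\ln(1+e^{-y})$. We use the classical integrals
$$\int_0^\infty f=\frac{\pi^2}{12},\qquad \int_0^\infty\big(f(y)-yf'(y)\big)\,dy=\frac{\pi^2}{6},\qquad\int_0^\infty f^2=\frac{\zeta(3)}4 .$$
Since $f$ decreases, a uniform weight $W$ satisfies
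$$\mathbb E f(aW/\delta)\le \frac{\pi^2}{12a}\qquad(a>0). \tag{2}$$

By the *Chernoff bound* we mean that a sum of independent $[0,1]$-valued variables, with mean at most $m$, deviates from its mean by $y$ or more with probability at most $2e^{-y^2/(2m+y)}$. The *Berry–Esseen theorem* is used for independent summands bounded by $R$, with total variance $v^2$. It places the distribution function of their sum within $O(R/v)$ of the corresponding normal one.

The next lemma is elementary; compare [2] for part (ii).

**Lemma 2.** Offer i.i.d. uniform weights to a knapsack with free capacity $\sigma$.

(i) The greedy algorithm ends with any given slack $v<\sigma$ with probability at most $e/\delta$.

(ii) If $\sigma\le\delta$, the successive slacks of the full-greedy algorithm are distributed as $\min\{\sigma,\lfloor\delta m_i\rfloor\}$, $i\ge0$. Here $m_0=1$, and $m_i$ is the minimum of the first $i$ terms of an i.i.d. uniform sequence on $(0,1)$. Moreover, $\mathbb Em_i=1/(i+1)$ and $\|m_i\|_2\le2/(i+1)$.

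*Proof.* (i) A sum of $j$ weights is less than $\delta$ with probability $\binom{\delta-1}{j}\delta^{-j}\le1/j!$. So the expected number of partial sums in any $\delta$ consecutive integers is at most $e$. To hit $\sigma-v$, a partial sum must lie among the preceding $\delta$ integers and be followed by one specific weight.

(ii) In both processes, the state moves to each smaller nonnegative integer with probability $1/\delta$ and otherwise stays fixed. The moments of $m_i$ are standard. ∎

## 3 Probabilistic Analysis of a Reduced Problem

In this section we study an idealized leaf. Forward items may be added to the greedy solution, backward items may be removed from it, and the efficiencies are equally spaced.

### 3.1 Setting the reduced problem

**Definition 2.** Fix an integer $\delta$, reals $0<s\le\delta$ and $0<\nu\le2\delta$, and an integer $0\le n\le\nu$. Put
$$L=\ln\frac{s\nu}{\delta},\qquad \Lambda=L+\ln^+\frac{ns}{\delta},\qquad \beta=\frac{\pi^2\Lambda}{6L},\qquad r=\Big\lceil\frac\delta\nu\Big\rceil .$$
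The **forward** weights $F_1,F_2,\dots$ and the **backward** weights $B_1,\dots,B_n$ are i.i.d. and uniform on $[\delta]$. The **net weight** $w(X)$ of a set of items is its forward weight minus its backward weight.

Here $s$ stands for the typical slack and $\nu$ for the number of items. Note that $L\le\Lambda\le2L$, $1.6<\beta<3.3$ and $se^{-L}\le r\le2se^{-L}$.

We separate the leading digits of each weight from the rest. Choose $J$ with $L^2\le2^J<2L^2$. For $w\in(2^j,2^{j+1}]$ with $j\ge J$, let $\hat w$ be $w$ rounded up to a multiple of $2^{j-J}$. Smaller weights are not rounded. Then $w\le\hat w\le(1+L^{-2})w$, and at least $\hat w/(4L^2)$ consecutive integers round to $\hat w$.

**Definition 3.** An item of index $i$ and weight $w$ has **price** $t=i\hat w/\delta$ and **depth** $x=\ln(s/\hat w)$. Put $x_1=\Lambda-L-10\lambda$. The item is **active** if $t\le\lambda^2$ and

- $10\lambda<x\le L-10\lambda$, for a forward item;
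- $10\lambda<x\le x_1$, for a backward item.

The price $t(X)$ of a set is the sum of its prices. Define
$$\Psi=\sum_{\text{active items}}f(\beta t),\qquad \Phi^\circ=\frac{L-\Psi}{\beta}.$$

Active items satisfy $L^{10}\delta/\nu\le\hat w<sL^{-10}$, so their indices are at most $\nu/5$. At a depth allowed for backward items we have $\hat w\ge L^{10}\delta/n$, so there the condition $t\le\lambda^2$ already forces $i\le n$.

Depths are measured with the clock
$$\theta(x)=\frac L\Lambda\Big[x-10\lambda+\big(\min\{x,x_1\}-10\lambda\big)^+\Big],\qquad 10\lambda\le x\le L-10\lambda .$$
It is increasing and concave, starts at $0$, and ends at a value $L'\in[L-40\lambda,L]$. Comparing it with its chord gives
$$\theta(x)\ge x-30\lambda. \tag{3}$$
A **block** consists of the active items with depth in a fixed interval $(x,x']$. Its **length** is $\theta(x')-\theta(x)$.

**Lemma 3.** Let $\varphi$ have supremum norm and total variation $O(1)$ on $[0,\lambda^2]$. For a block of length $\ell$,
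$$\mathbb E\sum_{\text{block}}\varphi(t)=\frac{\Lambda\ell}{L}\int_0^{\lambda^2}\varphi+O(1). \tag{4}$$
Consequently,
$$\mathbb E\Psi=\frac L2+O(\lambda),\qquad \mathbb E\Phi^\circ=\frac{3L^2}{\pi^2\Lambda}+O(\lambda),\qquad \operatorname{Var}\Phi^\circ=\frac{54\zeta(3)L^3}{\pi^6\Lambda^2}+O(\lambda). \tag{5}$$

*Proof.* In either direction, a weight $w$ of allowed depth contributes the Riemann sum
$$\frac1\delta\sum_{i\le\lambda^2\delta/\hat w}\varphi\Big(\frac{i\hat w}\delta\Big)=\frac1{\hat w}\int_0^{\lambda^2}\varphi+O\Big(\frac1\delta\Big).$$
There are at most $\delta$ weights. The sum of $1/\hat w$ over an interval of allowed depths is the ordinary length of that interval plus $O(1/L)$. Adding the two directions gives (4).

Taking $\varphi(t)=f(\beta t)$ gives $\mathbb E\Psi=L'/2+O(1)$. Taking its square shows that the second moments of the independent terms of $\Psi$ add up to $\Lambda\zeta(3)/(4\beta)+O(\lambda)$. By (2), their squared means add up to $O(1)$. This proves (5). ∎

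### 3.2 Construction of a cheap solution

We first count the cheap subsets of one block.

**Lemma 4.** Consider a block of length $\ell\ge\lambda^6$, with contribution $\Psi_{\rm bl}$ to $\Psi$, and let $|g-\ell|\le5\sqrt\ell$. With probability $1-O(L^{-3})$, the block has at most $3\ell\lambda^2$ items, and at least $e^g$ of its subsets have price at most $(g-\Psi_{\rm bl})/\beta+O(\lambda^3)$.

*Proof.* Put $\psi(\gamma)=\sum_{\rm block}f(\gamma t)$, so that $\psi(\beta)=\Psi_{\rm bl}$. The function $f(\beta t)-\beta tf'(\beta t)$ decreases from $\ln2$ to $0$ and has integral $\pi^2/(6\beta)=L/\Lambda$. By (4) and the Chernoff bound, the following hold with probability $1-e^{-\Omega(\lambda^2)}$:

- $\psi(\beta)-\beta\psi'(\beta)=\ell+O(\lambda\sqrt\ell)$;
- at least $\ell/2$ prices lie in $[1,2]$;
- there are at most $3\ell\lambda^2$ items.

Fix such a block. On $[1,4]$ we then have $\Omega(\ell)\le\psi''\le3\ell\lambda^6$.

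Set $g'=g+\lambda^3$ and $p=(g'-\psi(\beta))/\beta$. Then $\psi'(\beta)+p=O(\lambda\sqrt\ell)$. Hence $\psi'(\gamma)+p=0$ for some $\gamma=\beta+O(\lambda/\sqrt\ell)$. By convexity,
$$\psi(\gamma)+\gamma p\ge g'+(\gamma-\beta)\big(\psi'(\beta)+p\big)=g'-O(\lambda^2).$$

Choose a subset $X$ with probability $e^{-\gamma t(X)-\psi(\gamma)}$. Its items are included independently, and $t(X)$ has mean $p$ and variance $v^2=\psi''(\gamma)$. The summands are at most $\lambda^2$, and $\lambda^2/v=O(1/\lambda)$. For a large constant $A$, the Berry–Esseen theorem gives
$$\mathbb P\big(|t(X)-p|\le A\lambda^2\big)\ge\lambda^2/v\ge1/L .$$
Each subset in this event has probability at most $e^{-g'+O(\lambda^2)}$. So there are at least $e^{g'-O(\lambda^2)}\ge e^g$ of them. ∎

Next we arrange the blocks so that the choices in each one supply the precision needed by the following one.

**Lemma 5.** Very likely, there are at most $L^2$ active items, and they determine a set of integers $D\subseteq[-sL^{-7},sL^{-7}]$ with two properties. First, $\#D\ge se^{-O(\lambda^6)}$. Second, for each $d\in D$ some set $X$ of active items satisfies
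$$0\le d-w(X)<r,\qquad t(X)\le\Phi^\circ+\tilde O(L^{1/3}).$$

*Proof.* In order of increasing depth, cut the active items into blocks of lengths
$$\ell_b=\alpha\big(\lambda^3+\min\{b,\,b^*+1-b\}\big)^2,\qquad b\in[b^*].$$
Here $b^*$ is the largest integer for which the sum with $\alpha=1$ is at most $L'$, and $\alpha\in[1,2]$ makes the sum equal to $L'$. Then $b^*=O(L^{1/3})$, $\ell_1=\ell_{b^*}=O(\lambda^6)$ and $|\ell_{b+1}-\ell_b|\le5\sqrt{\ell_b}$.

Put $g_b=\ell_{b+1}$ for $b<b^*$, and $g_{b^*}=\ell_1$. Very likely, Lemma 4 provides a family $\mathcal F_b$ of at least $e^{g_b}$ cheap subsets in every block, and there are at most $L^2$ active items. The families depend only on the rounded weights. Since $\sum g_b=L'\le L$, a union of one member of each family has price at most $\Phi^\circ+O(\lambda^3L^{1/3})$. Let $D$ consist of the integers $w(X)+j$, where $X$ is such a union and $0\le j<r$. As $|w(X)|\le sL^{-8}$, only the size of $D$ remains to be checked.

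Condition on the rounded weights. The weights stay independent and are uniform on their rounding intervals. Let $X,X'$ be independent uniformly chosen unions, and let $y_b$ be the greatest depth allowed in block $b$. By (3), the probability that $X$ and $X'$ first differ in block $b$ is at most
$$e^{-(g_1+\dots+g_{b-1})}=e^{-\theta(y_b)+\ell_1}\le e^{-y_b+O(\lambda^6)}.$$
For such a pair, some item of block $b$ belongs to exactly one of the two sets. Its weight is uniform on at least $se^{-y_b}/(4L^2)$ integers. Therefore $|w(X)-w(X')|<r$ has probability at most $16L^2e^{y_b-L}$. Also $\mathbb P(X=X')\le e^{-L'}$.

Let $\chi$ be the probability of $|w(X)-w(X')|<r$ given all the weights. Summing over $b$ bounds its conditional mean by $e^{-L+O(\lambda^6)}$. By Markov's inequality, $\chi$ very likely satisfies a bound of the same form. By the Cauchy–Schwarz inequality, the net weights meet at least $1/\chi$ of the intervals $[jr,(j+1)r)$. Hence $\#D\ge r/(2\chi)\ge se^{-O(\lambda^6)}$. ∎

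A few large items now move a prescribed slack into $D$.

**Proposition 6.** Let $\sigma\le\min\{\delta,2s\}$ be a random integer which is very likely at least $sL^{-5}$. Suppose that $(\sigma,B_1,\dots,B_n)$ is independent of the forward weights. Very likely, there is a set $X$, with forward indices at most $\nu/5$, such that
$$0\le\sigma-w(X)<r,\qquad \sum_{X}\big(i+\lambda^5i^{2/3}\big)\frac w\delta\le\Phi^\circ+\tilde O(L^{1/3}).$$
In the sum, $i$ and $w$ are the index and weight of each item of $X$.

*Proof.* Call a forward item *small* if its weight is at most $sL^{-10}$. Condition on $\sigma$, on the backward weights, and on the positions and weights of the small items. This determines $D$ and $\Phi^\circ$. The other forward weights are independent and uniform on the remaining values. We may assume that $\sigma\ge sL^{-5}$ and that the conclusion of Lemma 5 holds. Put
$$q=\lceil\lambda^7\rceil,\qquad M=\lfloor\sigma/\lambda^8\rfloor,\qquad n_1=\lceil\lambda^{16}\delta/\sigma\rceil .$$
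Then $M\ge sL^{-6}$ and $2n_1\le\nu/5$. Before the conditioning, each item is small with probability at most $L^{-10}$. So we may also assume, by Markov's inequality, that at most half of each index range $[1,n_1]$ and $(n_1,2n_1]$ is small.

In the first range, the number of weights in $(M,2M]$ is binomial with mean at least $\lambda^8/4$. Very likely there are $q$ of them. Take the first $q$. Their weights are independent and uniform modulo $M$.

As $Y$ runs over the nonempty subsets of these $q$ items, the sums $w(Y)$ are uniform and pairwise independent modulo $M$. Indeed, of two distinct subsets, one contains an item missing from the other. The elements of $D$ are distinct modulo $M$. By Chebyshev's inequality, a fixed residue is missed by
$$D'=\{d+w(Y):d\in D,\ Y\neq\emptyset\}$$
with probability at most $M/((2^q-1)\#D)\le L^{-2}$. Hence, very likely, $\#D'\ge M/2$. Also $D'\subseteq[1,(2q+1)M]\subseteq[1,\sigma/2]$.

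In the second range, each item that is not small has its weight in $\sigma-D'$ with probability at least $M/(2\delta)$. One of them does, except with probability $e^{-\Omega(\lambda^8)}$. Write its weight as $\sigma-d-w(Y)$. Let $X$ consist of this item, the set $Y$, and the active set that Lemma 5 attaches to $d$. Then $0\le\sigma-w(X)<r$.

The at most $q+1$ new items have index at most $2n_1$ and weight at most $\sigma$, so they contribute $\tilde O(1)$ to the sum. An active item contributes at most its price plus
$$\lambda^5(iw/\delta)^{2/3}(w/\delta)^{1/3}\le L^{-3}.$$
There are at most $L^2$ active items, and the result follows. ∎

### 3.3 Estimates for the lower bound

Put $a_i=(i-\lambda^5i^{2/3})^+$ and $\bar w=2L^3s$. The sequence $(a_i)$ is nondecreasing, and $a_i\ge i/2$ for $i\ge8\lambda^{15}$. Define
$$\Psi_F=\sum_{i\le2\nu,\ F_i\le\bar w}f(\beta a_iF_i/\delta),\qquad \Psi_B=\sum_{i\le n,\ B_i\le\bar w}f(\beta a_iB_i/\delta).$$
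For an integer $v$, define
$$H(v)=e^{-\Psi_F}\sum_X\exp\Big(-\beta\sum_{i\in X}\frac{a_iF_i}\delta-\frac{\nu\,(v-w(X))}{5\delta}\Big),$$
where $X$ runs over the subsets of $\{i\le2\nu:F_i\le\bar w\}$ with $w(X)\le v$.

**Proposition 7.**

(i) Very likely, $\Psi_F+\Psi_B\le\Psi+\tilde O(1)$.

(ii) Always, $\sum_{v\in\mathbb Z}H(v)=O(\delta/\nu)$.

(iii) For $v\ge1$, $\mathbb EH(v)=\tilde O\big(\delta/(\nu v)\big)$.

*Proof.* (i) By (2), a term of index $i$ has mean at most $\min\{1,\ \bar w/\delta,\ \pi^2/(12\beta a_i)\}$. The indices up to $\max\{\delta/\bar w,8\lambda^{15}\}$ contribute $\tilde O(1)$. For the others, $1/a_i\le1/i+2\lambda^5i^{-4/3}$. Therefore
$$\mathbb E(\Psi_F+\Psi_B)\le\frac{\pi^2}{12\beta}\Big(\ln\frac{2\nu\bar w}\delta+\ln^+\frac{n\bar w}\delta\Big)+\tilde O(1)=\frac L2+\tilde O(1).$$
Each item contributes at least as much to $\Psi_F+\Psi_B$ as to $\Psi$. The difference is thus a sum of independent terms in $[0,1]$, with mean $\tilde O(1)$ by (5). The Chernoff bound concludes.

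(ii) Given the weights, select each $i\le2\nu$ independently with probability $p_i(F_i)$, where
$$p_i(w)=\frac{\mathbb 1_{\{w\le\bar w\}}}{1+e^{\beta a_iw/\delta}}\le\frac12 .$$
Let $\xi_i$ be $F_i$ if $i$ is selected and $0$ otherwise, and put $\xi=\sum\xi_i$. Then $H(v)$ is the conditional expectation of $e^{-\nu(v-\xi)/(5\delta)}\mathbb 1_{\{\xi\le v\}}$. Summing over $v$ gives a geometric series, which is $O(\delta/\nu)$ because $\nu\le2\delta$.

(iii) Without conditioning, the $\xi_i$ are independent and vanish with probability at least $1/2$. Hence $\mathbb P(\xi-\xi_i=y)\le2\,\mathbb P(\xi=y)$ for all $y$. It follows that
$$y\,\mathbb P(\xi=y)=\sum_{w=1}^{\delta}\frac w\delta\sum_ip_i(w)\,\mathbb P(\xi-\xi_i=y-w)\le2\max_{w\in[\delta]}\frac w\delta\sum_ie^{-\beta a_iw/\delta}=O(\lambda^{15}).$$
The values $\xi\ge v/2$ therefore contribute $\tilde O(1/v)\cdot O(\delta/\nu)$ to $\mathbb EH(v)$. The other values contribute at most $e^{-\nu v/(10\delta)}\le10\delta/(\nu v)$. ∎

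## 4 Probabilistic Analysis of a D&C Tree

We now return to Hypothesis 1 and restrict the height.

**Hypothesis 2.** The number $L=\ln(\mu/4^h)$ is larger than a suitable constant, and either $c=1$ or $2^h\le\ln\mu$.

We apply Section 3 with $k=2^h$ and
$$s=\delta/k,\qquad\nu=\mu/k,\qquad n=\lfloor c/k\rfloor .$$
The two definitions of $L$ agree. Hypothesis 2 implies that $c=1$ or $k\le L^3$. In both cases,
$$\Lambda=L+\ln c+O(\lambda). \tag{6}$$

### 4.1 Setting the random leaf

Choose a leaf $V$ uniformly and independently of the instance, and put
$$\Phi=\frac{\min_x\mathcal L_V(x)}{k\tau\delta}.$$
By Lemma 1,
$$\frac{Z^{\rm LP}-Z_h}{4^h\tau\delta}=\mathbb E(\Phi\mid W,T). \tag{7}$$

Follow the greedy computations along the path from the root to $V$, using the infinite sequence of weights. On passing to a child, the slack is halved and rounded. If the child contains the parent's split item, that item is again its split item. Otherwise the greedy algorithm resumes on later items, which have not been examined.

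Let $S'$ and $\sigma$ be the split item and the slack at the leaf. Let $N$ be the number of items newly packed along the path below the root. Whenever $S'\le\mu$, this computation agrees with the one on the finite instance.

Let $F_i$ be the weight of the $i$-th item of $V$ after $S'$. Let $B_i$ be the weight of the $i$-th item of $V$ before $S$, counting backwards. There are at least $n$ backward items, because $S>\lfloor c\rfloor$. The **rate** of item $u$ is $|G(u)-G(S)|/(k\tau)$.

Let $\mathcal H$ be the information consisting of $V$, $S'$ and the weights before $S'$. It determines $S$, $K$, $\sigma$, $N$ and all the $B_i$.

**Lemma 8.** The weights $B_1,\dots,B_n,F_1,F_2,\dots$ are i.i.d. and uniform. The forward weights are independent of $\mathcal H$ and $W(S')$ together. Given $\mathcal H$, each value of $W(S')$ has probability at most $1/(\delta-K)$. Moreover, $\sigma\le\min\{\delta,2s\}$, $\mathbb E(5/4)^N=O(1)$, and the following events are very likely.

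(a) $\sigma\ge sL^{-5}$ and $\delta-K\ge\delta L^{-2}$.

(b) $N\le\lambda^2$ and $S\le\min\{3c+\lambda^2,\,2\mu/3\}$. The leaf has between $\nu/5$ and $2\nu$ items in $(S',\mu]$.

(c) Every item of every feasible solution of $V$ has weight at most $\bar w$.

(d) For every $i$, the $i$-th forward and backward items of the finite leaf have rates within $\lambda^5i^{2/3}$ of $i$. Also $\nu/5\le G(S)/(k\tau)\le2\nu$.

(e) The sum of $f(\beta a_{n+1}W(u)/\delta)$ over $u\in V$ with $u\le3c+\lambda^2$ is $\tilde O(1)$.

*Proof.* Given $V$, the index $S'$ is a stopping time: it is the first item of $V$ that is examined and does not fit. This gives the claims on the forward weights. Given $\mathcal H$, we know about $W(S')$ only that it exceeds the slack at its first examination, and that slack is at most $K$.

Given $V$ and $S$, the weights before $S$ are exchangeable. So $(B_1,\dots,B_n)$ has the same conditional law as $(W(1),\dots,W(n))$. Averaging shows that it is i.i.d. and uniform.

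At depth $d\ge1$ the slack is at most $\lceil\delta/2^d\rceil\le\frac32\delta2^{-d}$. Given the past, the number $N_d$ of items newly packed at that depth satisfies $\mathbb P(N_d\ge j)\le(\frac322^{-d})^j$. Thus $\mathbb EN_d=O(2^{-d})$, and the conditional mean of $(5/4)^{N_d}$ is $1+O(2^{-d})$. Multiplying over $d$ bounds $\mathbb E(5/4)^N$.

(a) By Lemma 2(i), each value of $K$ has probability at most $e/\delta$. This gives the claim on $K$, and also $\mathbb E(1+K)^{-1/2}=O(\delta^{-1/2})$. Now follow the quantity $(1+\text{slack})^{-1/2}$ down the path. Halving multiplies it by at most $\sqrt2$. After a greedy run at depth $d$ from slack $\sigma_0$, its conditional mean is at most
$$(1+\sigma_0)^{-1/2}+\frac{2e\sqrt{\sigma_0}}\delta\le(1+\sigma_0)^{-1/2}\big(1+O(2^{-d})\big).$$
Hence $\mathbb E(1+\sigma)^{-1/2}=O(s^{-1/2})$, and very likely $1+\sigma\ge sL^{-4}$. This suffices, since $s\ge e^L/2$.

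(b) The bound on $N$ follows from its exponential moment. The Chernoff bound for the partial sums of the weights gives the bounds on $S$. In particular, $\mathbb P(S>2\mu/3)=e^{-\Omega(\mu)}$. The last claim follows from $S'-S\le(N+1)k$ and $\nu\ge e^L$.

(c) If $k\le L^3$, then $\bar w\ge\delta$. Otherwise $c=1$, so $\mathbb ES\le e$. An item newly packed at depth $d$ belongs to the random leaf with probability $2^d/k$. The expected size of the leaf's greedy solution is therefore $O((1+h)/k)=O(L^{-2})$. When that solution is empty, the capacity of the leaf is $\sigma\le\bar w$.

(d) The shifted increments $T(S+t)$ are i.i.d. Apply Bernstein's inequality and a union bound over $j\ge1$. Very likely, for every $j$, the $j$ increments starting at $S$ add up to $j\tau$ within $\tau\lambda^2j^{2/3}$, and so do the $j$ increments preceding $S$. The $i$-th forward or backward item lies at distance $ik$ from $S$, within $(N+1)k$. Together with (b), this gives the rates. It also gives the bound on $G(S)$, which is a sum of between $\mu/3$ and $\mu$ increments.

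(e) Given $V$, there are $O(n+\lambda^2)$ independent terms in $[0,1]$. By (2), each has mean at most $\min\{1,1/a_{n+1}\}$. The total mean is $\tilde O(1)$, and the Chernoff bound applies. ∎

### 4.2 The loss of a leaf and of the tree

**Proposition 9.** $\mathbb E|\Phi-\Phi^\circ|=\tilde O(L^{1/3})$.

*Proof.* We first show that the bound is very likely, working on the events of Lemma 8.

*Upper bound.* Start from the greedy solution of $V$. Add the forward items and remove the backward items of the set given by Proposition 6. The result is feasible.

By (d), these changes contribute at most $\Phi^\circ+\tilde O(L^{1/3})$ to the normalized loss. The unused capacity contributes at most $2\nu r/\delta\le4$. The greedy solution also contains at most $N$ items in $[S,S')$, each of rate at most $1+\lambda^5$. They contribute $\tilde O(1)$.

*Lower bound.* A feasible solution is described by three choices: the set $R$ removed from the greedy solution, whether $S'$ is packed, and a set of forward items. Write $W(R)$ for the total weight of $R$.

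Bound the rates of the items in the greedy solution from below as follows. Use $a_i$ for the $i$-th backward item if $i\le n$, use $a_{n+1}$ for the other backward items, and use $0$ for the items in $[S,S')$. Let $a(R)$ be the sum over $R$ of these bounds times $W(u)/\delta$. Put
$$Q=\sum_Re^{-\beta a(R)},\qquad \Xi=\frac1Q\sum_Re^{-\beta a(R)}\Big[H\big(\sigma+W(R)\big)+H\big(\sigma+W(R)-W(S')\big)\Big].$$
By (b), (c), (d) and $\beta\ge1$, the term belonging to an optimal solution shows that
$$e^{-\beta\Phi}\le Q\,e^{\Psi_F}\,\Xi .$$
By (b), (c) and (e), we have $\ln Q\le\Psi_B+\tilde O(1)$.

The coefficients $e^{-\beta a(R)}/Q$ are determined by $\mathcal H$ and add up to one. To the first term in the bracket, apply Proposition 7(iii). For the second, average over $W(S')$ and apply Proposition 7(ii). On the event (a), this gives
$$\mathbb E(\Xi\mid\mathcal H)\le\tilde O\Big(\frac\delta{\nu\sigma}\Big)+O\Big(\frac{\delta}{\nu(\delta-K)}\Big)\le L^6e^{-L}.$$
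Very likely, then, $\Xi\le L^8e^{-L}$. With Proposition 7(i), we obtain $\beta\Phi\ge L-\Psi-\tilde O(1)$, that is, $\Phi\ge\Phi^\circ-\tilde O(1)$.

*The exceptional event.* It has probability $O(L^{-2})$, and $\|\Phi^\circ\|_2=O(L)$ by (5). By the Cauchy–Schwarz inequality, it suffices to show that $\|\Phi\|_2=O(L)$.

We always have $\Phi\le G(1)/\tau$, by (1). Since $k\le\sqrt\mu$, the tail bounds for $S$ and $N$ give $\mathbb P(S'>\mu)=e^{-\Omega(\sqrt\mu)}$. So this event is negligible.

When $S'\le\mu$, run the full-greedy algorithm on $V$ and use (1). At most $(N+1)k$ terms precede $S'$. After that, each successive slack of Lemma 2(ii) occurs in at most $k$ terms. The increments are independent of the weights, so Minkowski's inequality gives
$$\|\Phi\|_2=O\Big(\|N+1\|_2+\sum_{0\le i\le2\nu}\min\Big\{\frac2k,\frac2{i+1}\Big\}\Big)=O(L).\qquad∎$$

**Theorem 10 (Main Theorem).** Assume Hypotheses 1 and 2, and put
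$$L=\ln\frac{\mu}{4^h},\qquad\Gamma=\frac{3}{\pi^2}\,\frac{L^2}{L+\ln c}.$$
The following hold uniformly in $\delta$, $c$ and $h$.

(i) $\displaystyle\mathbb E\big(Z^{\rm LP}-Z_h\big)=4^h\tau\delta\,\big(\Gamma+\tilde O(L^{1/3})\big)$.

(ii) $\displaystyle\mathbb E\,\Big|\frac{Z^{\rm LP}-Z_h}{4^h\tau\delta}-\Gamma\Big|=O(\sqrt L)$.

(iii) For $h=0$ and $\mu\to\infty$, the variable
$$\Big(\frac{Z^{\rm LP}-Z^*}{\tau\delta}-\Gamma\Big)\Big/\sqrt{\frac{54\,\zeta(3)\,L^3}{\pi^6(L+\ln c)^2}}$$
converges in distribution to a standard normal variable.

*Proof.* Parts (i) and (ii) follow from Proposition 9, the identities (5), (6), (7) and Jensen's inequality. For (iii), note that $\Psi$ is a sum of independent terms in $[0,1]$ whose variance has order $L$. By Lindeberg's theorem, $\Phi^\circ$ is asymptotically normal, with the moments (5). The error in Proposition 9 is $o(\sqrt L)$, so the same holds for $\Phi$. ∎

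**Corollary 11.** Let the weights and efficiencies of $\mu$ items be independent and uniform on $[0,1]$, and let the capacity be $c\in[1,\mu/4]$. Then, with $L=\ln\mu$,
$$\mathbb E\big(Z^{\rm LP}-Z^*\big)=\frac1\mu\Big(\frac3{\pi^2}\,\frac{\ln^2\mu}{\ln(c\mu)}+\tilde O(L^{1/3})\Big).$$
Theorem 10(iii) holds with $1/\mu$ in place of $\tau\delta$.

*Proof.* Take exponential increments of mean one. Multiply the weights by $\delta$ and round them up, and use the capacity $\lfloor c\delta\rfloor$. Almost surely, no set of the original weights adds up to exactly $c$. So, for fixed $\mu$, the gap divided by $\delta$ converges to the gap for continuous weights as $\delta\to\infty$, and it is dominated by $G(1)$. Theorem 10 is uniform in $\delta$ and passes to this limit.

Put $G_0=T(0)+G(1)$. The ratios $G(u)/G_0$ are distributed as $\mu$ sorted uniform variables, and they are independent of $G_0$. The gap is homogeneous in the efficiencies, and $G_0$ has mean and variance $\mu+1$. Both claims follow. ∎

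In particular, for a capacity $c\le\mu/4$ proportional to $\mu$, which is Lueker's regime, the expected gap is asymptotic to $3\ln\mu/(2\pi^2\mu)$.

## 5 Performance Estimates for the Divide-and-Conquer Method

### 5.1 Comparison with the full-greedy algorithm

**Proposition 12.** Under Hypothesis 1, the variable $(Z^{\rm LP}-Z^{\rm fG})/(\tau\delta)$ has mean $\ln\mu+O(1)$ and mean absolute deviation $O(\sqrt{\ln\mu})$.

*Proof.* By (1) and Lemma 2(ii), the loss is distributed as
$$\sum_{i=0}^{\mu-S}T(S+i)\min\{K,\lfloor\delta m_i\rfloor\},$$
with $(m_i)$ independent of $S$, $K$ and the increments. We make three replacements, each with mean absolute error $O(\delta)$.

First, replace the increments by $\tau$, using $\sum\mathbb Em_i^2=O(1)$. Second, replace each minimum by $\delta m_i$. By Lemma 2(i), this costs $O(1+\delta\,\mathbb Em_i^2)$ per term. Third, replace the upper limit by $\mu$, using $\mathbb P(S>2\mu/3)=e^{-\Omega(\mu)}$.

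What remains is $\tau\delta\sum_{i=0}^{\mu}m_i$, which has the stated mean. For $1\le i\le j<2i$ we have $\operatorname{Cov}(m_i,m_j)\le\mathbb Em_i^2=O(j^{-2})$. For $j\ge2i$, bound $m_j$ by the minimum of the last $j-i$ terms, which is independent of $m_i$. This gives
$$\operatorname{Cov}(m_i,m_j)\le\frac1{i+1}\Big(\frac1{j-i+1}-\frac1{j+1}\Big)=O(j^{-2}).$$
Hence $\operatorname{Var}\sum m_i=O(\ln\mu)$. ∎

**Corollary 13.** Assume Hypothesis 1, fix $h\ge0$, and let $\mu\to\infty$ with $\ln c/\ln\mu\to\gamma\in[0,1]$. Then
$$\frac{Z^{\rm LP}-Z_h}{Z^{\rm LP}-Z^{\rm fG}}\longrightarrow\frac{3\cdot4^h}{\pi^2(1+\gamma)}$$
in probability, and the ratio of the expectations has the same limit. With probability tending to one:

(i) $Z_1<Z^{\rm fG}$ if $\gamma<12/\pi^2-1\approx0.216$, and $Z_1>Z^{\rm fG}$ if $\gamma>12/\pi^2-1$;

(ii) $Z_h<Z^{\rm fG}$ if $h\ge2$.

*Proof.* Combine Theorem 10 and Proposition 12. ∎

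**Remark 1.** In the model of [15], the bounds $\delta G(S)\le Z^{\rm LP}\le\delta G(1)$ give $\mathbb EZ^{\rm LP}\sim\delta^2/2$. Theorem 10 then yields
$$1-\frac{\mathbb EZ_h}{\mathbb EZ^{\rm LP}}\sim\frac3{\pi^2}\,\frac{4^h}{\delta}\ln\frac\delta{4^h}\quad\text{if }4^h=o(\delta),$$
and
$$1-\frac{\mathbb EZ_h}{\mathbb EZ^*}\sim\frac{3(4^h-1)}{\pi^2}\,\frac{\ln\delta}{\delta}\quad\text{for fixed }h\ge1 .$$
The second formula gives the asymptotics of the performance parameter $\rho$ introduced in [15].

### 5.2 A sequential division with the optimal constant

Section 3 suggests dividing the items by scale and passing the slack from each subproblem to the next. The following rule does this. It iterates and enlarges the eligible-first step of [15].

**Definition 4 (Eligible-$\kappa$ algorithm).** Run the greedy algorithm. While the slack $\sigma$ is positive and items remain, perform the following **stage**.

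1. Continue along the sorted list until $\kappa$ items of weight at most $\sigma$ have been found. Call their weights $w_1,\dots,w_\kappa$.
2. Pack a set $X\subseteq[\kappa]$ that maximizes $\sum_{i\in X}(\kappa+1-i)w_i$ subject to $w(X)\le\sigma$.

If the list ends during a stage, complete it with fictitious random items and discard them afterwards. Denote the resulting value by $Z^{(\kappa)}$.

For $\kappa=1$ this is the full-greedy algorithm.

**Theorem 14.** Under Hypothesis 1, for all $\kappa$ larger than a suitable constant,
$$\mathbb E\big(Z^{\rm LP}-Z^{(\kappa)}\big)\le\tau\delta\Big[\Big(\frac3{\pi^2}+O\Big(\frac1{\sqrt{\ln\kappa}}\Big)\Big)\ln\mu+O(\kappa)\Big].$$
With $\kappa=\lceil\sqrt{\ln\mu}\,\rceil$, the algorithm uses $O(\mu)$ expected arithmetic operations on the sorted list. If in addition $\ln c=o(\ln\mu)$, its expected loss is asymptotic to $\mathbb E(Z^{\rm LP}-Z^*)$.

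*Proof.* Run the algorithm on the infinite sequence of weights. By (1), the expected loss is $\tau\,\mathbb E\sum_{t=S}^{\mu}K_t$.

Consider a stage that starts with slack $\sigma$. Its weights are i.i.d. and uniform on $[\sigma]$. The spacings of their indices are independent of these weights and have mean $\delta/\sigma$. The chosen set minimizes
$$\frac1\sigma\Big[\sum_{i\in X}i\,w_i+(\kappa+1)\big(\sigma-w(X)\big)\Big].$$
Call the minimum $\Phi_\kappa$. The expected contribution of the stage to $\sum K_t$ is at most
$$\frac\delta\sigma\,\mathbb E\sum_{i=1}^\kappa\big(\sigma-w(X\cap[i-1])\big)\le\delta\,\mathbb E\Phi_\kappa .$$
The next slack is at most $\sigma\Phi_\kappa/\kappa$.

Call the stage *early* if $\sigma\ge\kappa\delta/\mu$. In that case $\kappa\le2\sigma$, and Proposition 6 applies with $(\delta,s,\nu,n)$ replaced by $(\sigma,\sigma,\kappa,0)$, so that $L=\ln\kappa$. On its exceptional event, we use $\|\Phi_\kappa\|_2=O(\ln\kappa)$, which follows from the full-greedy solution and Lemma 2(ii). By (5),
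$$\mathbb E\Phi_\kappa\le A_\kappa,\qquad A_\kappa=\frac3{\pi^2}\ln\kappa+O(\sqrt{\ln\kappa}).$$

An early stage thus multiplies the expected slack by at most $A_\kappa/\kappa\le1/2$. By Markov's inequality, stage $j+1$ is early with probability at most $\mu(A_\kappa/\kappa)^j$. The expected number of early stages is therefore at most $\ln\mu/\ln(\kappa/A_\kappa)+3$. The later stages together contribute at most $\mu\cdot\kappa\delta/\mu$. Hence the expected loss is at most
$$\tau\delta\Big[\frac{A_\kappa\ln\mu}{\ln(\kappa/A_\kappa)}+3A_\kappa+\kappa\Big],$$
which is the stated bound.

On average, at most $\kappa$ of the $\mu$ items weigh less than $\kappa\delta/\mu$. So the expected number of later stages is $O(1)$. Solving each stage by enumeration gives $O(\mu+\kappa2^\kappa\ln\mu)$ expected operations. The last claim follows from Theorem 10(i) with $h=0$. ∎

## 6 Conclusions and Final Discussion

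(i) With uniform weights and independent efficiencies, the integrality gap carries one logarithm instead of two. Up to $\tilde O(L^{1/3})$, the normalized gap is an explicit sum of independent terms, one per item. This yields its constant and its Gaussian fluctuations.

(ii) At fixed heights, each level of the D&C tree asymptotically quadruples the loss. It doubles the number of knapsacks to fill, and it doubles the spacing of the efficiencies within each of them.

(iii) In the model of [15], the losses of the optimum, the full-greedy algorithm and one D&C iteration are asymptotically in the proportion
$$\frac3{\pi^2}\ :\ 1\ :\ \frac{12}{\pi^2}.$$
Solving the two halves exactly does not repay the cost of separating them. Small subproblems do suffice when they are solved in sequence.

(iv) The results are asymptotic in $\ln\mu$ and make no numerical claim for small instances. We do not claim that the exponent $1/3$ is sharp. Non-uniform weights are not treated, nor are trees with $2^h>\ln\mu$ when $c>1$.
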